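# A Short Proof of the Second-Order Bounds for Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergam and Özcan bound the rank regret for sleeping experts in terms of the cumulative variance of the losses. The difficult step of their proof is delegated to Hazan and Kale's analysis of the Variation MW algorithm. We give a self-contained proof that replaces this analysis with a one-round inequality for a single potential. The argument never tracks the leading expert, and so it gives a stronger bound, in which only the variance of the comparator appears. We also show that the printed theorem needs three corrections, each already implicit in its original proof.

**Keywords:** sleeping experts, second-order bounds, multiplicative weights, potential functions

## 1 Introduction

In the sleeping experts problem, a learner must follow, on each round $t$, an expert $i_t$ from a nonempty awake set $E_t\subseteq[N]$. A natural competitor is a ranking $\sigma\in S_N$, which follows its highest-ranked awake expert $\sigma(E_t)$.

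**Definition 1** *The **rank loss** of $\sigma$ and the **rank regret** of the learner are*

$$L_T(\sigma)=\sum_{t=1}^T l_{t,\sigma(E_t)},\qquad R_T=\mathbb E\sum_{t=1}^T l_{t,i_t}-\min_{\sigma\in S_N}\mathbb E\,L_T(\sigma).$$

*The expectations are over the awake sets and the learner's choices.*

The main result of (Bergam and Özcan, Theorem 3) concerns adversarial losses and i.i.d. awake sets. For their algorithm VMWS, it replaces $T$ in the usual $O(\sqrt{T\log N})$ bound by $\mathrm{VAR}_T^{\max}$, the largest cumulative variance that an expert has while in the lead. Their Theorem 4 treats adversarial awake sets. Both are short reductions to a theorem of (Hazan and Kale, 2010), which carries the difficulty.

This paper makes three contributions:

- We prove both results from scratch. The main step is Lemma 1, which uses only AM–GM and a Taylor bound on the logarithm. The whole argument is in Section 4.

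- We obtain $R_T\le 8\sqrt{V\log N}+10\log N+3$, where $V$ need only bound the average variance of the expert chosen by the best ranking. No maximum over rounds is involved.

- We show that the printed theorem is false if read literally. It needs an additive $\log N$ term, updates to the weights of sleeping experts, and leaders taken within each awake set. The original proof works with this corrected form, which is the one we prove. Section 3 shows that none of the corrections can be dropped.

## 2 Background

We first fix notation, and then describe the earlier proofs and the ideas we take from them.

### 2.1 Definitions

Logarithms are natural and $N\ge2$. The losses $l_1,\dots,l_T\in[0,1]^N$ are fixed in advance unless stated otherwise. Write

$$L_t=\sum_{s=1}^t l_s,\qquad m_t=\frac{L_t}{t},\qquad \mu_t=\frac{L_{t-1}}{t},\qquad d_t=l_t-\mu_t .$$

In particular $\mu_1=0$ and $|d_{t,i}|\le1$.

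**Definition 2** *For nonempty $E\subseteq[N]$, the **leader** $i_t^*(E)$ minimizes $L_{t,i}$ over $i\in E$, with ties going to the smallest index. Set*

$$\mathrm{VAR}_{t,i}=\sum_{s=1}^t(l_{s,i}-m_{t,i})^2,\qquad \mathrm{VAR}_T^{\max}(E)=\max_{t\le T}\mathrm{VAR}_{t,i_t^*(E)}.$$

**Stochastic Availability** In this setting the sets $E_t$ are independent draws from a fixed distribution $\mathbb P$. As in the original description of VMWS, the learner sees the entire loss vector after each round.

**Algorithm 1** VMWS

- Set $w_{1,i}=1$ for every $i\in[N]$.
- For $t=1,\dots,T$:
  1. Receive $E_t$, and draw $i_t\in E_t$ with probability proportional to $w_{t,i}$.
  2. Pay $l_{t,i_t}$ and receive $l_t$.
  3. For every $i\in[N]$, set $w_{t+1,i}=w_{t,i}\exp(-\eta l_{t,i}-4\eta^2d_{t,i}^2)$.

When every expert is always awake, this is Hazan and Kale's **Variation MW**. For $n\ge2$ experts and a variance bound $V\ge0$, we use the same tuning as Bergam and Özcan:

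$$\eta(n,V)=\min\Big\{\tfrac1{10},\sqrt{(\log n)/V}\Big\},\qquad \eta(n,0)=\tfrac1{10}.$$

### 2.2 Results for Sleeping Experts

The model goes back to (Freund et al., 1997). The rank benchmark, and the device of treating the $N!$ rankings as ordinary experts, are due to (Kleinberg et al., 2010). For stochastic availability, (Kanade et al., 2009) obtain $O(\sqrt{T\log N})$ regret by analyzing each possible awake set separately and averaging. Like Bergam and Özcan, we use both reductions.

Feedback from sleeping experts matters here. (Neu and Valko, 2014) show that regret grows polynomially in $N$ when only awake experts report their losses. Claim 2 below is an elementary instance of the same phenomenon.

### 2.3 Results for Second-Order Bounds

Answering a question of (Cesa-Bianchi et al., 2007), (Hazan and Kale, 2010) proved that Variation MW has regret $O(\sqrt{\mathrm{VAR}_T^{\max}([N])\log N}+\log N)$. Their proof recenters the penalized losses by a scalar built from the current leader, and then applies a second-order Hedge bound. This leaves a residual sum involving the differences between the experts' means and the leader's mean. Estimating that sum is the hard step, and Bergam and Özcan refer to the original for it. We know of no other analysis of this algorithm. Our proof needs neither the recentering, nor the Hedge bound, nor this estimate.

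(Steinhardt and Liang, 2014) obtain a bound in terms of the best expert's variance alone, using the optimistic framework of (Rakhlin and Sridharan, 2013); see also (Chen et al., 2021). Their analysis is short too, but it concerns a different algorithm, which tilts its distribution by a prediction of the next loss. With the reductions above, it would give bounds of the same order as ours for that algorithm. What appears to be new here is the proof for Variation MW itself, and the conclusion that the tilt is unnecessary.

Our ingredients have precedents. The log-weight potential is classical (Littlestone and Warmuth, 1994). Evaluating a round under the *next* distribution is the be-the-leader idea (Kalai and Vempala, 2005). That idea also underlies Lemma 2, a standard type of comparison between online and offline variance; compare (Hazan and Kale, 2010) and (Orabona, 2019). The extra term in our potential performs a summation by parts against the running mean. This device is used for bandit linear optimization by (Hazan and Kale, 2011), and a related one is used for Follow the Leader by (Huang et al., 2017).

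## 3 Relating the Printed and Corrected Statements

The printed theorem asserts $R_T=O(\sqrt{\mathrm{VAR}_T^{\max}([N])\log N})$, and the printed pseudocode freezes the weights of sleeping experts. The original proof, however, applies the Variation MW guarantee to each fixed set $E$ over all $T$ rounds. That step produces an additive $\log N$, requires every weight to be updated on every round, and involves $\mathrm{VAR}_T^{\max}(E)$.

Each example below shows that one correction is necessary even after the other two are made. Section 4 does not depend on these examples.

**Claim 1** *There is an instance with all variances zero on which Algorithm 1, with $\eta=1/10$, has $\lim_{T\to\infty}R_T\ge10\log N-1/5$. For $N=2$, the limit exceeds $10\log N$.*

**Proof** Keep every expert awake and let $l_t=(0,\frac12,\dots,\frac12)$. For $i>1$ we have $d_{t,i}=1/(2t)$, so $w_{t,i}\ge e^{-a-(t-1)/20}$ with $a=1/50$. The function $f(x)=(N-1)/(N-1+e^x)$ is decreasing and has $\int_0^\infty f=\log N$. Hence

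$$\lim_{T\to\infty}R_T\ge\frac12\sum_{j\ge0}f\Big(a+\frac j{20}\Big)\ge10\int_a^\infty f\ge10\log N-\frac{f(0)}5.$$

If $N=2$, then $f$ is convex on $[0,\infty)$. The trapezoid rule then improves the middle inequality by $f(a)/4$, which exceeds $f(0)/5=1/10$. ■

So even the explicit bound $8\sqrt{V\log N}+10\log N$ quoted in the original proof needs an additive constant.

**Claim 2** *Suppose sleeping weights are frozen. For even $N$ and $T\ge N/2$, there is an instance with all variances zero and $R_T\ge N/8$.*

**Proof** Split the experts into $N/2$ pairs, each with constant losses $0$ and $1$. Let $E_t$ be a uniformly random pair. The best ranking has loss zero. When a pair first appears, its two weights are equal, so the learner pays $1/2$ in expectation. Each pair appears with probability $1-(1-2/N)^T\ge1/2$. ■

**Claim 3** *For every learner there is an instance with $N=3$, $\mathrm{VAR}_T^{\max}([N])=0$ and $R_T=\Omega(\sqrt T)$.*

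**Proof** Let $E_t=\{2,3\}$ on every round, and choose each loss vector by an independent fair coin.

| | **Expert 1** (asleep) | **Expert 2** | **Expert 3** |
|---|---|---|---|
| Heads | 0 | 1/2 | 1 |
| Tails | 0 | 1 | 1/2 |

Table 1: The overall leader has zero variance but is never available.

Every learner has expected loss $3T/4$. The best ranking has loss $3T/4-|X_T|/4$, where $X_T$ is the number of heads minus the number of tails. Since $\mathbb E|X_T|=\Theta(\sqrt T)$, some fixed sequence of tosses gives the claimed regret. ■

This example also applies to adversarial availability. There, the variance must be measured on the loss sequences of the rankings, as it is in the original reduction.

## 4 Second-Order Bounds from One Potential

We begin with Variation MW on $n\ge1$ experts who never sleep. Let $W_t=\sum_iw_{t,i}$ and $p_t=w_t/W_t$.

**Theorem 1** *For $0<\eta\le1/10$ and every expert $k$, Variation MW satisfies*

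$$\sum_{t=1}^T\langle p_t,l_t\rangle-L_{T,k}\le\frac{\log n+1/10}{\eta}+6\eta\,\mathrm{VAR}_{T,k}+2.$$

The proof subtracts one term from the usual potential:

$$\Phi_t=-\frac1\eta\log W_t-\langle p_t,\mu_t\rangle .$$

The usual analysis pays $\langle p_t-p_{t+1},l_t\rangle$ on round $t$. The new term cancels the contribution of the running mean to this payment. What remains is linear in $d_t$, and the algorithm's quadratic penalty absorbs it.

**Lemma 1** *On every round,*

$$\langle p_t,l_t\rangle\le\Phi_{t+1}-\Phi_t+\frac1{8\eta(t+1)^2}.$$

**Proof** Put $\delta=1/(t+1)$, $x_i=\eta d_{t,i}$ and $r_i=p_{t,i}/p_{t+1,i}$. The definitions of $w_{t+1}$ and $\mu_{t+1}$ give, for every $i$,

$$\log\frac{W_{t+1}}{W_t}=\log r_i-\eta l_{t,i}-4x_i^2,\qquad \eta\mu_{t+1,i}=\eta l_{t,i}-(1-\delta)x_i. \tag{1}$$

Since $W_{t+1}\le W_t$, the first identity shows that $r_i\le e^{\eta+4\eta^2}<2$. On $(0,2]$ the second derivative of $\log$ is at most $-1/4$, so

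$$\log r_i+\tfrac18(r_i-1)^2\le r_i-1. \tag{2}$$

Averaging the identities (1) under $p_{t+1}$, we get

$$\begin{aligned}
\eta\big(\langle p_t,l_t\rangle+\Phi_t-\Phi_{t+1}\big)
&=\log\frac{W_{t+1}}{W_t}+\eta\langle p_t,d_t\rangle+\eta\langle p_{t+1},\mu_{t+1}\rangle\\
&=\sum_ip_{t+1,i}\Big[\log r_i+(r_i-1)x_i+\delta x_i-4x_i^2\Big]\\
&\le\sum_ip_{t+1,i}\Big[\log r_i+\frac{(r_i-1)^2}8+\frac{\delta^2}8\Big]\;\le\;\frac{\delta^2}8 .
\end{aligned}$$

The first inequality applies $ax\le2x^2+a^2/8$ with $a=r_i-1$ and with $a=\delta$. The second uses (2) and $\sum_ip_{t+1,i}(r_i-1)=0$. ■

It remains to compare the accumulated penalty with the variance.

**Lemma 2** *For every expert $k$, $\ \sum_{t=1}^Td_{t,k}^2\le\frac32\mathrm{VAR}_{T,k}+5$.*

**Proof** We suppress the index $k$ and set $\mathrm{VAR}_0=0$. A sum of squared deviations is smallest at the mean, so

$$\mathrm{VAR}_t=\sum_{s<t}(l_s-m_t)^2+(l_t-m_t)^2\ge\mathrm{VAR}_{t-1}+(l_t-m_t)^2. \tag{3}$$

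Also $d_t=(l_t-m_t)+l_t/t$, which gives $d_t^2\le\frac32(l_t-m_t)^2+3/t^2$. Now sum over $t$, using (3) and $3\sum_t t^{-2}<5$. ■

**Proof of Theorem 1** We have $\Phi_1=-(\log n)/\eta$. Since $W_{T+1}\ge w_{T+1,k}$ and $\mu_{T+1}\ge0$, Lemma 2 gives

$$\Phi_{T+1}\le L_{T,k}+4\eta\sum_{t=1}^Td_{t,k}^2\le L_{T,k}+6\eta\,\mathrm{VAR}_{T,k}+2.$$

Sum Lemma 1 over $t$, and use $\frac18\sum_{t\ge1}(t+1)^{-2}<\frac1{10}$. ■

Both applications use the same tuning. If $n\ge2$ and $\eta=\eta(n,V)$, then $1/\eta\le10+\sqrt{V/\log n}$ and $\eta V\le\sqrt{V\log n}$. As $1/10\le\log n$, it follows that

$$\frac{\log n+1/10}\eta+6\eta V+2\le8\sqrt{V\log n}+10\log n+3. \tag{4}$$

### 4.1 Stochastic Availability, Adversarial Loss

We can now prove the main theorem. Its last assertion is (Bergam and Özcan, Theorem 3), corrected as in Section 3.

**Theorem 2** *Let $\sigma$ be any ranking, and let $V\ge\sum_E\mathbb P(E)\,\mathrm{VAR}_{T,\sigma(E)}$. Then VMWS with $\eta=\eta(N,V)$ satisfies*

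$$\mathbb E\sum_{t=1}^Tl_{t,i_t}-\mathbb E\,L_T(\sigma)\le8\sqrt{V\log N}+10\log N+3.$$

*In particular, $R_T$ obeys this bound when $V=\max_{E:\,\mathbb P(E)>0}\mathrm{VAR}_T^{\max}(E)$.*

**Proof** For a fixed set $E$, let $p_t^E$ be $w_t$ restricted to $E$ and normalized. Each weight depends only on the losses of its own expert. Hence the sequence $p_t^E$ is deterministic, and it is exactly what Variation MW plays on the experts in $E$. Each $E_t$ has law $\mathbb P$, so

$$\begin{aligned}
\mathbb E\sum_{t=1}^Tl_{t,i_t}-\mathbb E\,L_T(\sigma)
&=\sum_E\mathbb P(E)\Big(\sum_{t=1}^T\langle p_t^E,l_t\rangle-L_{T,\sigma(E)}\Big)\\
&\le\frac{\log N+1/10}\eta+6\eta V+2 .
\end{aligned}$$

Here we applied Theorem 1 with $n=|E|\le N$ and $k=\sigma(E)$. The first assertion now follows from (4).

For the second, let $\sigma^*$ sort the experts by increasing $L_{T,i}$, breaking ties by index. Then $\sigma^*(E)=i_T^*(E)$ for every $E$. Thus $\sigma^*$ minimizes $\mathbb E\,L_T(\sigma)=\sum_E\mathbb P(E)L_{T,\sigma(E)}$ term by term. Moreover $\mathrm{VAR}_{T,\sigma^*(E)}\le\mathrm{VAR}_T^{\max}(E)$, so the first assertion applies to $\sigma^*$. ■

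### 4.2 Adversarial Availability and Loss

Now the adversary chooses both $l_t$ and $E_t$. It may react to earlier rounds, but not to the learner's draw on round $t$. Run Variation MW with one expert for each ranking $\sigma$, whose loss on round $t$ is $l_{t,\sigma(E_t)}$. The learner draws $\sigma\sim p_t$ and follows $\sigma(E_t)$. Write $\mathrm{VAR}_{T,\sigma}$ for the cumulative variance of the loss sequence of $\sigma$.

**Theorem 3** *Let $V$ be a constant such that, in every play, some best ranking $\sigma^*$ has $\mathrm{VAR}_{T,\sigma^*}\le V$. With $\eta=\eta(N!,V)$,*

$$\mathbb E\Big[\sum_{t=1}^Tl_{t,i_t}-\min_\sigma L_T(\sigma)\Big]\le8\sqrt{VN\log N}+10N\log N+3.$$

**Proof** Given the past and $(l_t,E_t)$, the learner's expected loss is $\sum_\sigma p_{t,\sigma}l_{t,\sigma(E_t)}$. Theorem 1 holds for every loss sequence, so we may apply it in each play with $n=N!$ and $k=\sigma^*$. Take expectations, then use (4) and $\log N!\le N\log N$. ■

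The quantity $\mathrm{VAR}_T^{\max}$ of the $N!$ rankings is at least the variance of the final leader. Hence Theorem 3 contains (Bergam and Özcan, Theorem 4).

**Remark** Bergam and Özcan's statement of Variation MW can also be read with $d_t=l_t-m_t$. The same proof covers that reading. For $t\ge2$, use $m_{t-1}$ in place of $\mu_t$ in $\Phi_t$. Since $l_t-m_{t-1}=d_t+d_t/(t-1)$, the computation in Lemma 1 holds with $\delta$ replaced inside the brackets by $r_i/(t-1)\le2/(t-1)$. The errors then sum to less than $1/\eta$. The first round costs at most $1$, and $-\Phi_2\le(\log n)/\eta+1$. By (3), the regret to expert $k$ is at most $(\log n+1)/\eta+4\eta\,\mathrm{VAR}_{T,k}+2$, so only the constants change.

## 5 Conclusion

Subtracting $\langle p_t,\mu_t\rangle$ from the log-weight potential reduces the analysis of Variation MW to a one-round inequality. Both sleeping experts bounds follow, with the comparator's variance in place of a maximum over past leaders.

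As in the original main theorem, the learning rate is tuned with a known variance bound. It would be interesting to know whether an equally short argument can handle a rate chosen online.

## References

Noah Bergam and Arman Özcan. Second-order bounds for sleeping experts. Report, Department of Computer Science, Columbia University.

Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Liyu Chen, Haipeng Luo, and Chen-Yu Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *Conference on Learning Theory*, 2021.

Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, pages 334–343, 1997.

Elad Hazan and Satyen Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, 80:165–188, 2010.

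Elad Hazan and Satyen Kale. Better algorithms for benign bandits. *Journal of Machine Learning Research*, 12:1287–1311, 2011.

Ruitong Huang, Tor Lattimore, András György, and Csaba Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

Varun Kanade, H. Brendan McMahan, and Brent Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In *Artificial Intelligence and Statistics*, pages 272–279, 2009.

Robert Kleinberg, Alexandru Niculescu-Mizil, and Yogeshwer Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272, 2010.

Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

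Gergely Neu and Michal Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In *Advances in Neural Information Processing Systems*, 27, 2014.

Francesco Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213, 2019.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. In *Conference on Learning Theory*, 2013.

Jacob Steinhardt and Percy Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *International Conference on Machine Learning*, pages 1593–1601, 2014.
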